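# Explorative learning of non-linear right inverses: the price of continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a right inverse of an unknown, non-linear and redundant forward function can be learned without exhaustive exploration. For a $d$-dimensional cube of goals free of singularities, goal-directed exploration learns an inverse with $d$ continuous branches from a number of trials linear in the action dimension. If the observation space has more than $d$ dimensions, any learner with fewer branches needs exponentially many trials, even for well-conditioned systems that have a smooth right inverse. For every observation dimension, a single continuous inverse function is learnable at polynomial cost if and only if $d=1$.

## 1 Introduction

An agent that controls many degrees of freedom usually cares about few outcome variables. A forward function maps its actions to outcomes, and reaching goals requires a right inverse of that function. Goal-directed exploration [1, 2] rests on a geometric expectation. The actions selected by an inverse form a surface of the same dimension as the goal set, so exploring that surface should be enough, however large the action space is. Experiments with up to 50 joints support this expectation [1].

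The theory is far more limited. Rolf and Steil [3, 4] treat linear forward functions and show that exploratory noise leads to the Moore-Penrose pseudoinverse. Leibovich et al. [5] obtain approximate convergence for bijective functions that are close to linear. For other non-linear systems, particular learning rules are known to fail [6, 7]. This leaves open whether a better rule could handle non-linearity and redundancy together at a moderate cost.

Robotics asks for *continuous* inverse functions, because they correspond to controllers that return to the same posture at the same goal [8]. Hauser and Emmons [9] compute such functions from a known model. Topology can rule them out (see [10]), and the number of continuous branches that are then needed is studied in [10–12]. Learning several branches has also been proposed because an arbitrary selection among them may be irregular [13].

This paper considers systems for which a continuous inverse function always exists, and counts the trials needed to learn an inverse. We first show that the regression step of [3], applied along thin strips of goals, learns $d$ branches at a cost linear in the action dimension $m$. We then prove that no exploration scheme can in general do with $d-1$ branches: its cost is at least a fixed power of the cost of exhaustive exploration. To our knowledge, this is the first lower bound of this kind that covers all learners, and the first threshold on the number of branches that comes from learning rather than from existence.

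## 2 Inverse Models and their Costs

Actions are vectors $q\in\mathbb R^m$ and outcomes are vectors $x=f(q)\in\mathbb R^n$. The goals form the cube
$$\mathbf X^*=[-R,R]^d\times\{0\}^{n-d},\qquad 1\le d\le n\le m,\quad R\ge1 .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $M^\#=M^T(MM^T)^{-1}$. The letters $C,c$ denote positive constants that depend only on $d$ and may change between occurrences. Accuracies satisfy $0<\varepsilon\le1/2$.

### 2.1 The learning task for non-linear forward functions

**Definition 1 (Regular Forward Function).** For $K\ge1$, a function $f:\mathbb R^m\to\mathbb R^n$ is *$K$-regular* if

- $f(0)=0$;
- $\|Df\|\le K$ and $Df$ is $K$-Lipschitz;
- $Df(q)Df(q)^T\succeq \mathbf 1_n$ whenever $f(q)$ is within distance 1 of $\mathbf X^*$.

Thus the agent knows one home action, and no singular action leads close to a goal. The lower bound 1 on the singular values only fixes the unit of action.

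**Proposition 1.** *A $K$-regular $f$ has an exact right inverse $g^*$ on $\mathbf X^*$ with $|g^*|\le\sqrt d R$ and Lipschitz constant at most $e^{CKR}$.*

*Proof.* If $AA^T,BB^T\succeq\mathbf 1_n$, the identity
$$A^\#-B^\#=A^\#(B-A)B^\#-(\mathbf 1_m-A^\#A)(B-A)^T(BB^T)^{-1}$$
gives $\|A^\#-B^\#\|\le2\|A-B\|$. For a goal $x$, solve
$$\dot q=Df(q)^\#x,\qquad q(0)=0. \tag{1}$$
Along the solution $f(q(t))=tx$ and $|\dot q|\le|x|$, so it exists up to $t=1$. Put $g^*(x)=q(1)$. Gronwall's inequality gives the Lipschitz bound. □

### 2.2 Explorative learning with several branches

**Definition 2 (Inverse with $k$ Branches).** A *$k$-branch inverse* $G$ assigns to each goal a non-empty set of at most $k$ actions, such that $\{x: G(x)\cap O\neq\emptyset\}$ is open in $\mathbf X^*$ for every open $O\subseteq\mathbb R^m$. It is *$\varepsilon$-accurate* if each goal $x$ has some $q\in G(x)$ with $|f(q)-x|\le\varepsilon$.

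For $k=1$ this is a continuous function. The definition also covers $k$ continuous experts with an ideal selector, and the supports of continuously varying distributions with at most $k$ atoms.

A *trial* consists of choosing any action and observing its exact outcome. A learner knows $d,n,m,K,R,\varepsilon$. It may be adaptive and randomized, and computation is free.

**Definition 3 (Cost).** $N_k(\varepsilon)$ is the least $N$ such that some learner with at most $N$ trials returns, for every $K$-regular $f$, an $\varepsilon$-accurate $k$-branch inverse with probability at least $2/3$.

Clearly $N_k\le N_1$. Two expensive methods serve as a reference: exhaustive exploration, and continuation along a very dense bundle of rays.

**Proposition 2.** $N_1(\varepsilon)\le\min\{(CKR/\varepsilon)^m,\; m\,e^{CKR}\varepsilon^{-d-1}\}$.

*Proof.* Both learners collect data, pick any $K$-regular $\tilde f$ that agrees with the data, and return its inverse $\tilde g^*$ from Proposition 1.

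The first learner tries an $\varepsilon/(2K)$-net of the ball of radius $\sqrt dR$. Then $|f-\tilde f|\le\varepsilon$ on this ball, which contains the values of $\tilde g^*$.

The second learner solves (1) with $T$ Euler steps for every goal in a $1/T$-net of $\mathbf X^*$. At each step it spends $m+1$ trials on finite differences that give $Df^\#$ within $1/T$. For $T\ge e^{CKR}$, the usual error recursion keeps the iterates within $e^{CKR}/T$ of the exact path, and their outcomes within distance 1 of $\mathbf X^*$. The same holds for $\tilde f$, which produces the same run. By Proposition 1, $|g^*-\tilde g^*|\le e^{CKR}/T$ on all of $\mathbf X^*$. Take $T=\lceil e^{CKR}/\varepsilon\rceil$ with $C$ large. □

## 3 Goal-directed exploration in non-linear domains

We start from a local, finite-sample form of the observation in [3] that regressing actions on outcomes yields the pseudoinverse. Let $\delta=1/(8K)$ and $\sigma=\delta/\sqrt m$.

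**Proposition 3.** *Let $f(q_0)$ be within distance 1 of $\mathbf X^*$, and let $W\in\mathbb R^{m\times n}$ minimize the action error*
$$\sum_{i=1}^m\big|W\big(f(q_0+\sigma e_i)-f(q_0)\big)-\sigma e_i\big|^2 .$$
*Then $\|W\|\le2$, and $\|Df(q)W-\mathbf 1_n\|\le\frac12$ whenever $|q-q_0|\le\delta$.*

*Proof.* The matrix $M$ of difference quotients satisfies $\|M-Df(q_0)\|\le\sqrt mK\sigma/2=1/16$. The error equals $\sigma^2\|WM-\mathbf 1_m\|_F^2$, so $W=M^\#$ and $\|W\|\le2$. Finally, $\|Df(q)W-\mathbf 1_n\|=\|(Df(q)-M)W\|\le\frac3{16}\cdot2$. □

On a convex set where $\|Df\,W-\mathbf 1_n\|\le\frac12$, the goal-directed correction
$$q\leftarrow q+W(x-f(q)) \tag{2}$$
at least halves the error $|x-f(q)|$, provided both actions lie in the set. We also use that averaging nearby actions is harmless. For a convex combination of actions $q_v$ with mutual distances at most $D$, Taylor expansion at their mean gives
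$$\Big|f\Big(\sum\lambda_vq_v\Big)-\sum\lambda_vf(q_v)\Big|\le KD^2/2. \tag{3}$$

The next proof combines these facts with numerical continuation [14] and a standard covering by shifted cubes, as in [15].

**Theorem 1 ($d$ branches suffice).** *A deterministic learner achieves*
$$N_d(\varepsilon)\le C(K^2R)^d\big(m+\varepsilon^{-d/2}\log(1/\varepsilon)\big).$$
*Every action in its output is accurate, and the output is the support of a mixture with continuous weights.*

*Proof.* Choose $\eta\in[\delta/(40d),\delta/(20d)]$ with $R/\eta$ an integer. Write goals as $x=(t,u)$ with $t\in[-R,R]$ and $u\in[-R,R]^{d-1}$.

*Strips.* For $l=0,\dots,d-1$ let
$$\Delta_l(u)=\min_i\operatorname{dist}(u_i/\eta-l/d,\ \mathbb Z).$$
Each of the $d-1$ coordinates gives a distance below $1/(2d)$ for at most one $l$. Hence some $l$ has $\Delta_l(u)\ge1/(2d)$.

The set $\{\Delta_l\ge1/(4d)\}$ consists of at most $C(R/\eta)^{d-1}$ disjoint closed boxes of side below $\eta$. We call the product of $[-R,R]$ with such a box a strip. For $d=1$ there is one strip, and we put $\Delta_0=1$.

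It suffices to learn a continuous $\varepsilon$-accurate function on each strip. The functions of family $l$ then combine to a function $g_l$. We return $G(x)=\{g_l(x):\Delta_l(u)>1/(4d)\}$, with weights proportional to $\Delta_l(u)-1/(4d)$.

*Walking along a strip.* Fix a point $\bar u$ of its box. Choose goals $x_0=0,x_1,\dots$ with consecutive distances at most $\eta$. They first lead straight to $(-R,\bar u)$ and then pass through the points $(t,\bar u)$ with $t\in\eta\mathbb Z\cap[-R,R]$. Starting from $q_0=0$, learn $W_i$ at $q_i$ by Proposition 3 and put
$$q_{i+1}=q_i+W_i(x_{i+1}-f(q_i)).$$
By induction, $|f(q_i)-x_i|\le\eta$ and $|q_{i+1}-q_i|\le4\eta$. The walks for all strips together take at most $C(KR)^dm$ trials.

*An exact inverse on the strip.* Along the second part of the walk, interpolate $q_i$ and $W_i$ linearly in $t$ to obtain $q(t)$ and $W(t)$. Let $t$ lie between nodes $i$ and $i+1$. The ball of radius $12d\eta$ around $q(t)$ is within distance $\delta$ of both $q_i$ and $q_{i+1}$. Hence $\|Df\,W(t)-\mathbf 1_n\|\le\frac12$ on this ball.

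By (3), a goal $x=(t,u)$ in the strip satisfies
$$|x-f(q(t))|\le\sqrt{d-1}\,\eta+\eta+8K\eta^2\le3d\eta .$$
Iterating (2) with the matrix $W(t)$, starting at $q(t)$, therefore stays in the ball. The iteration converges to
$$\gamma(x)=q(t)+W(t)p(x),\qquad |p(x)|\le6d\eta,\qquad f(\gamma(x))=x .$$
On $|p|\le6d\eta$, the map $p\mapsto f(q(t)+W(t)p)$ shrinks distances by at most a factor 2. For fixed $p$, the action $q(t)+W(t)p$ is $(4+24d)$-Lipschitz in $t$. Consequently
$$|p(x)-p(x')|\le2|x-x'|+2K(4+24d)|t-t'|,$$
and $\gamma$ is $CK$-Lipschitz.

*Interpolation.* Put a rectangular grid of mesh at most $cK^{-3/2}\sqrt\varepsilon$ on each strip, so that $\gamma$ varies by at most $\frac12\sqrt{\varepsilon/K}$ on each cell. This needs at most $C(K^{3/2}R)^d\varepsilon^{-d/2}$ nodes in total. At each node, $\lceil\log_2(1/\varepsilon)\rceil$ corrections give an action within $12d\eta\varepsilon\le\varepsilon/(8K)$ of $\gamma$.

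Interpolate these actions multilinearly. The actions of one cell have mutual distances at most $\sqrt{\varepsilon/K}$. By (3), the error is at most $\varepsilon/2+\varepsilon/8$. □

The action dimension enters linearly, and it does not multiply the cost of accuracy. For $d=1$ the result is an ordinary inverse function. For $d\ge2$, neighboring strips may resolve the redundancy in different ways. The next section shows that this cannot be repaired cheaply.

## 4 Lower bound analysis

We construct systems in which every path of goals is easy to follow, but returning to the same action after a loop of goals takes an exponentially long motion. Exponentially long paths are a classical source of query lower bounds [16]. Our chain of angle multiplications resembles Nesterov's Chebyshev-Rosenbrock function (see [17]), and its conditioning comes from the backward recursion used in shadowing for expanding maps.

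### 4.1 Gear trains

Fix a smooth non-decreasing $a:\mathbb R\to[0,1]$ with $a=0$ on $(-\infty,\frac14]$ and $a=1$ on $[\frac12,\infty)$. For integers $b\ge4$ and $L\ge1$, put $a_j(t)=a(t-j+1)$ and $S(z)=a(|z|)(z/|z|)^b$ for $z\in\mathbb C$, with $S(0)=0$.

**Definition 4 (Gear Train).** A train has a *clutch* $t\in\mathbb R$, a *phase* $y\in\mathbb R$ and *gears* $z\in\mathbb C^L$. With $z_0=e^{iy}$, its *residual* $H(t,y,z)\in\mathbb C^L$ is
$$H_j=z_j-a_j(t)S(z_{j-1}),\qquad j=1,\dots,L.$$

For $t\le\frac14$ we have $H=z$. As $t$ grows, the gears engage one at a time. Each $H_j$ involves only two gears, and at most one $a_j$ is changing at any $t$. Hence $\|DH\|\le Cb$ and $\|D^2H\|\le Cb^2$, independently of $L$.

**Proposition 4 (Steering).**

*(a) Let $1\le J\le L$, with $a_j(t)=1$ and $|H_j|\le\frac14$ for all $j<J$. Keep $t$ fixed. For each $V\in\mathbb C^J$ there is a velocity of $(y,z_1,\dots,z_J)$ of norm at most $4|V|$ such that $\dot z_J=V_J$ and $\dot H_j=V_j$ for $j\le J$.*

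*(b) Let $|H|\le\frac14$. For each $\dot t\in\mathbb R$ and $V\in\mathbb C^L$ there is a velocity $(\dot y,\dot z)$ of norm at most $C(|\dot t|+|V|)$ such that $\dot H=V$.*

*Proof.* (a) Put $\varphi_0=y$. For $1\le j<J$ write $z_j=r_je^{i\varphi_j}$ and $\psi_j=\operatorname{Arg}(z_j/S(z_{j-1}))$. By induction, $\frac34\le r_j\le\frac54$, $|\sin\psi_j|\le\frac14$ and $\cos\psi_j>0.96$. The equation $\dot H_j=V_j$ reads
$$\big(\dot r_j-b\dot\varphi_{j-1}\sin\psi_j\big)+i\big(r_j\dot\varphi_j-b\dot\varphi_{j-1}\cos\psi_j\big)=e^{-i\varphi_j}V_j .$$
Set $\dot\varphi_{J-1}=0$ and $\dot z_J=V_J$, which gives $\dot H_J=V_J$. Solve the imaginary parts backwards for $j=J-1,\dots,1$. This yields
$$b|\dot\varphi_{j-1}|\le\tfrac43\big(|\dot\varphi_j|+|V_j|\big).$$
Thus $|\dot\varphi|\le\frac23(|\dot\varphi|+|V|)$, and so $|\dot\varphi|\le2|V|$. The real parts give $|\dot r_j|\le|V_j|+\frac13(|\dot\varphi_j|+|V_j|)$, so $|\dot r|\le2|V|$. The squared norm of the velocity is at most $(\frac{25}4+4+1)|V|^2$.

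(b) Since $|\partial_tH|\le C$, we can absorb $\dot t$ into $V$. Apply (a) with the largest $J$ for which $a_J(t)>0$, or with $J=1$ if there is none. Put $\dot z_j=V_j$ for $j>J$. □

**Proposition 5 (Counter).** *On $\{t>L,\ |H|<\frac12\}$ there is a smooth real function $\Phi(y,z)$ with*
$$e^{i\Phi}=z_L/|z_L|,\qquad|\Phi/b^L-y|\le2,\qquad\Phi(y+2\pi,z)=\Phi(y,z)+2\pi b^L .$$
*Its first and second derivatives are bounded by an absolute constant.*

*Proof.* By induction, $|z_j|>\frac12$ and $\psi_j=\operatorname{Arg}(z_j/S(z_{j-1}))\in(-\frac\pi2,\frac\pi2)$ for all $j$. The function $\Phi=b^Ly+\sum_jb^{L-j}\psi_j$ has the three properties. Locally it is a branch of $\arg z_L$, which bounds its derivatives. □

One turn of the phase thus forces $b^L$ turns of the last gear. We mark many separate places along this motion. Let $P=\lfloor b^L/L\rfloor\ge b^{L/2}$, and for $\nu=1,\dots,P$ put
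$$\beta_\nu(\Phi)=a\Big(1-\tfrac1L\operatorname{dist}\big(\Phi,\ 2\pi L\nu+2\pi b^L\mathbb Z\big)\Big).$$
These functions are smooth and $2\pi b^L$-periodic. They have disjoint supports, and $|\beta_\nu'|,|\beta_\nu''|\le C/L$. We also put $\beta_0=0$.

### 4.2 Fewer than $d$ branches

Assume $2\le d<n$, $R\ge C$, $L\le R$ and $3dL\le m-n$. We identify goals with points of $\mathbb R^d$. An action consists of

- vectors $\xi\in\mathbb R^d$ and $w\in\mathbb R^{n-d-1}$;
- a real number $\vartheta_l$ and gears $z^l\in\mathbb C^L$ for each $l=0,\dots,d-1$;
- possibly further coordinates, which have no effect.

The torus $\mathbb T^{d-1}=(\mathbb R/2\pi\mathbb Z)^{d-1}$ embeds in $\mathbb R^d$ as an iterated surface of revolution. Fix a smooth embedding $E$ of $\mathbb T^{d-1}\times[-2,2]$ into $\{x\in(-1,1)^d:|x|>\frac12\}$, and call the image of $R\cdot E$ the *collar*. At $\xi=R\,E(\alpha,u)$ put
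$$\alpha(\xi)=\alpha,\qquad\tau(\xi)=(L+1)\,a(1-|u|),$$
and put $\tau=0$ off the collar. Let $\tau_0(\xi)=(L+1)\,a(|\xi|/R)$, which equals $L+1$ on the collar. Since $L\le R$, the first and second derivatives of $\alpha,\tau,\tau_0$ are at most $C$.

The system has three hidden parameters: a *door* $\mu\in\{0,\dots,P\}$, the position $\nu\in\{1,\dots,P\}$ of a bump, and its height $s\in\{0,\dots,4d\}$. The value $\mu=0$ means that there is no door.

Train 0 has residual $H^0=H(\tau_0(\xi),\vartheta_0,z^0)$ and counter $\Phi_0$. Where $|H^0|<\frac12$, define
$$t=\tau(\xi)\big(1-\beta_\mu(\Phi_0)\big),\qquad H^l=H\big(t,\alpha_l(\xi)-\vartheta_l,z^l\big)\quad(l=1,\dots,d-1).$$
Off the collar this means $t=0$ and $H^l=z^l$. So the door is a position of train 0 that disengages all other trains. Let $h=|(H^0,\dots,H^{d-1})|$ and
$$B_\nu=a(t-L)\,a(1-2h)\Big(1-\prod_{l=1}^{d-1}\big(1-\beta_\nu(\Phi_l)\big)\Big).$$
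The counters $\Phi_l$ are defined modulo $2\pi b^L$ on a neighborhood of the support of $a(t-L)a(1-2h)$. Elsewhere we set $B_\nu=0$.

Fix a smooth non-decreasing $\omega$ that is constant on $[0,\frac1{32}]$ and on $[\frac14,\infty)$, with $\omega(h)=h-\frac18$ for $|h-\frac18|\le\frac1{16}$. For a large constant $\Lambda=\Lambda(d)$, the forward function is
$$f_{\mu,\nu,s}(q)=\big(\xi,\ \Lambda\omega(h)+sB_\nu,\ w\big). \tag{4}$$
Its middle coordinate is constant for $h\ge\frac38$, and we extend it by this constant to $|H^0|\ge\frac12$. The function with $\mu=s=0$ is called $f_0$. The home action has $z^1_1=\frac18$ and all other coordinates zero. Every function (4) maps it to 0.

**Proposition 6.** *After a common translation and scaling of the actions, all functions (4) are $Cb^2$-regular. For $\mu\ge1$ they have an exact right inverse through the home action whose first and second derivatives are at most $C$.*

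*Proof.* All clutches and phases have first and second derivatives at most $C$. For $t$ this uses $\tau\le L+1$ and the bounds $C/L$ on $\beta_\mu'$ and $\beta_\mu''$. Hence $\|Df\|,\|D^2f\|\le Cb^2$.

Suppose the middle coordinate of (4) lies in $[-1,1]$. If $\Lambda>16(4d+1)$, then $|h-\frac18|<\frac1{16}$. Given $(\dot\xi,\dot h,\dot w)$, we demand $\dot H^l=(\dot h/h)H^l$ for all $l$. Apply Proposition 4(b) first to train 0. This determines $\dot t$, with a bound linear in the given velocity. Then apply it to the other trains, realizing the required $\dot y_l$ by $\dot\vartheta_l=\dot\alpha_l-\dot y_l$. Off the collar, simply take $\dot z^l=\dot H^l$.

So the derivative of $(\xi,h,w)$ has smallest singular value at least $c_1=c_1(d)$. In this region $a(1-2h)=1$, so $|\nabla B_\nu|\le C$, independently of $b$ and $\Lambda$. For large $\Lambda$, the derivative of $(\xi,\omega(h)+sB_\nu/\Lambda,w)$ therefore has smallest singular value at least $c_1/2$. The same holds for (4). Moving the home action to the origin and scaling by $2/c_1$ proves regularity.

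For $\mu\ge1$ let $y^*=2\pi L\mu/b^L\le2\pi$. Assign to the goal $x$ the action with
$$\xi=x,\qquad\vartheta_0=y^*a(2|x|/R),\qquad z^0_j=a_j(\tau_0(x))\,e^{ib^jy^*},$$
and all other coordinates as at home. Since $\vartheta_0=y^*$ wherever $\tau_0>0$, we have $H^0=0$. On the collar $\Phi_0=2\pi L\mu$, so $t=0$ everywhere. Thus $h=\frac18$ and $B_\nu=0$, and the outcome is $x$. The derivative bounds hold because only one $a_j$ changes at a time. □

The change of coordinates does not affect learning, so we keep the original ones. The next statement says that without a door, $d-1$ branches cannot avoid any bump. It uses Lebesgue's covering theorem [18]: if finitely many open sets cover an $r$-dimensional cube and none meets two opposite faces, then some point lies in $r+1$ of them. The argument is related to the computation of the analog category of a torus [11, 12].

**Proposition 7.** *Let $\mu=0$. For every $\nu$ and every $(d-1)$-branch inverse $G$ there is a goal $x_\nu$ with the following property: each $q\in G(x_\nu)$ with $|\xi-x_\nu|<\frac12$ and $h<\frac14$ satisfies $B_\nu(q)=1$.*

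*Proof.* Let $r=d-1$ and $x(\alpha)=R\,E(\alpha,0)$ for $\alpha\in\mathbb R^r$. Call $(\alpha,q)$ admissible if $|\xi-x(\alpha)|<\frac12$ and $h<\frac14$. This is an open condition.

Since $R\ge C$, an admissible pair has $t=L+1$, and $\alpha(\xi)$ has a unique lift $\tilde\alpha\in\mathbb R^r$ with $|\tilde\alpha-\alpha|<1$. Define a continuous map $\Psi$ on admissible pairs by
$$\Psi_l(\alpha,q)=\frac{\Phi(\tilde\alpha_l-\vartheta_l,z^l)-2\pi L\nu}{2\pi b^L},\qquad l=1,\dots,r .$$
If some $\Psi_l$ is an integer, then $B_\nu(q)=1$. Proposition 5 gives
$$|2\pi\Psi_l-(\alpha_l-\vartheta_l)|\le10. \tag{5}$$

Suppose the claim is false. Then every $\alpha$ has an admissible $q\in G(x(\alpha))$ with $\Psi(\alpha,q)\in\mathbf k+(0,1)^r$ for some $\mathbf k\in\mathbb Z^r$. For $A>0$, let $U_{\mathbf k}$ be the set of $\alpha$ for which such a $q$ exists with this $\mathbf k$ and with $|q|<A$.

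These sets are open by Definition 2. Their union is $2\pi\mathbb Z^r$-periodic and increases to $\mathbb R^r$ as $A\to\infty$. By compactness, it equals $\mathbb R^r$ for some $A$. By (5), the sets $U_{\mathbf k}$ then have uniformly bounded diameter.

Lebesgue's theorem, applied to a large cube, gives an $\alpha$ that lies in $r+1=d$ of them. For fixed $\alpha$, an action determines $\mathbf k$. So $G(x(\alpha))$ contains $d$ different actions, a contradiction. □

**Theorem 2 ($d$ branches are necessary).** *Let $2\le d<n$ and $K,R\ge C$, and suppose $L=\lfloor\min\{R,(m-n)/(3d)\}\rfloor\ge1$. Then*
$$N_{d-1}(\tfrac14)\ge K^{L/7}.$$
*This remains true if the learner only has to succeed on functions that have an exact right inverse $g$ with $g(0)=0$ and $\|Dg\|,\|D^2g\|\le C$.*

*Proof.* Take $b=\lfloor c\sqrt K\rfloor\ge K^{1/3}$. Draw $\mu,\nu\in\{1,\dots,P\}$ and $s\in\{1,\dots,4d\}$ uniformly and independently. By Proposition 6, $f_{\mu,\nu,s}$ is $K$-regular and has the promised inverse.

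Fix the learner's random choices and run it on $f_0$ for at most $N$ trials. Say that an action *touches* door $\mu$ if $\xi$ is in the collar, $|H^0|<\frac12$ and $\beta_\mu(\Phi_0)>0$. An action touches at most one door. If it does not touch $\mu$, then $f_{\mu,\nu,s}(q)=f_{0,\nu,s}(q)$. Moreover, in the system without a door, $B_\nu(q)>0$ for at most $d-1$ values of $\nu$.

Hence, except with probability $dN/P$, the run on $f_{\mu,\nu,s}$ is identical to the run on $f_0$. If that run does not return a $(d-1)$-branch inverse, it fails. Otherwise call its output $G$. This output does not depend on $\mu,\nu,s$.

Take $x_\nu$ from Proposition 7. Except with probability $d/P$, no action in $G(x_\nu)$ touches door $\mu$. Suppose $q\in G(x_\nu)$ satisfies $|f_{0,\nu,s}(q)-x_\nu|\le\frac14$ for some $s$. Then $|\xi-x_\nu|<\frac12$ and $h<\frac14$, so $B_\nu(q)=1$. Any other height changes the outcome by at least 1, so $q$ is accurate for only this $s$. Thus at most $d-1$ of the $4d$ heights allow success at $x_\nu$.

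The success probability is therefore at most $d(N+1)/P+\frac14$, also after averaging over the learner's random choices. Reaching $\frac23$ requires $N\ge P/(3d)-1$. Since $P\ge K^{L/6}$ and $K\ge C$, the claim follows. □

We can now compare Theorems 1 and 2 with Proposition 2. Fix $2\le d<n$, let $\varepsilon=\frac14$, and let $m$ be large.

| Regime | $d$ branches | fewer than $d$ branches |
|---|---|---|
| $K$ a large constant, $R=m$ | $O(m^{d+1})$ | $e^{\Theta(m)}$ |
| $K\ge R\ge m$ | $O(K^{3d}m)$ | $K^{\Theta(m)}$ |

In the first row, the condition number over the goals and the curvature are bounded by constants. In the second row, exhaustive exploration is optimal for fewer than $d$ branches, up to a constant factor in the exponent.

### 4.3 Goals that fill the observation space

Theorem 2 uses one outcome coordinate that all goals keep at zero. If $d=n\ge3$, apply its construction with $n-1$ in place of $d$, and multiply the last outcome coordinate by $R+1$. The proof of Proposition 6 shows that the result is regular over the full cube, with $K$ multiplied by $R+1$. Restricting to goals with $x_n=0$ shows that $n-2$ branches need exponentially many trials. In particular, so does a single function.

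The planar case $d=n=2$ needs a further idea. We let one outcome measure how many gears are aligned, and mount the system on a rotating base.

**Theorem 3 (Planar goals).** *Let $d=n=2$, $R=1$, $m\ge4$ and $K\ge m^C$. Then $N_1(\frac14)\ge K^{cm}$.*

*Proof.* Let $L=\lfloor m/2\rfloor-1$. An action is $(\theta,y,z)\in\mathbb R\times\mathbb R\times\mathbb C^L$, plus possibly one idle coordinate. We use one train with $t=L+1$. Put $\rho_j=|H_j|^2$, $p_j=\prod_{l<j}a(\frac34-8\rho_l)$ and
$$v=\sum_{j=1}^L\Big(p_j\rho_j+17(1-p_j)+(|z_j|-2)_+^3\Big).$$
A factor of $p_j$ equals 1 for $\rho_l\le\frac1{32}$ and 0 for $\rho_l\ge\frac1{16}$. Clearly $v\ge\min\{17,|H|^2\}$. We need two further properties.

*(i) If some $|z_j|>3$, moving $z_j$ radially inward at unit speed gives $\dot v\le-3$. This applies whenever $v>18L$.*

Indeed, $\rho_j>4$, so the later $p_l$ vanish nearby and only the $j$-th term changes. In it, $\rho_j$ decreases and the cubic part decreases at rate at least 3. If instead all $|z_j|\le3$, then all $\rho_j\le16$ and $v\le18L$.

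*(ii) If $v\ge\frac1{32}$, some velocity of $(y,z)$ of norm at most $C\sqrt L$ gives $\dot v\le-\frac1{16}$.*

By (i) we may assume that all $|z_j|\le3$. Let $J$ be the first index with $\rho_J\ge\frac1{16}$, or $J=L$ if there is none. Use Proposition 4(a) with $V_j=-H_j$, and keep the later gears fixed. The terms with $j>J$ have derivative zero. For $j\le J$ we have $\dot\rho_j=-2\rho_j$, $\dot p_j\ge0$ and $\rho_j<17$. The cubic parts vanish for $j<J$, and the one for $J$ does not increase under $\dot z_J=-H_J$. Hence
$$\dot v\le-2\sum_{j\le J}p_j\rho_j .$$
If some $\rho_j>\frac1{32}$, the first such index has $j\le J$ and $p_j=1$. Otherwise the sum equals $v$. Both cases give (ii).

*The system.* Choose a smooth non-increasing $\kappa$ with
$$\kappa(\tfrac1{32})=4,\qquad\kappa(\tfrac1{16})\le\tfrac14,\qquad\kappa(19L)=\tfrac18,\qquad\kappa=-5\text{ on }[20L,\infty).$$
We require $\kappa'\le-c/L$ where $|\kappa|\le4$, and $\kappa'\le-CL$ with $C$ large where $\frac14\le\kappa\le4$. Its first two derivatives can be kept polynomial in $L$.

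Let $\Gamma=CL^2$ with $C$ large. Let $Y$ be a fixed smooth non-decreasing function of $y/\Gamma$ that is the identity on $[-4,4]$ and locally constant outside $[-5,5]$. For $\nu=0,\dots,P$ put
$$U_\nu=\kappa(v)+a(\kappa(v))\,\beta_\nu(\Phi),\qquad F_\nu=e^{i\theta}(Y+iU_\nu)\in\mathbb C=\mathbb R^2 .$$
The counter is needed only where $\kappa(v)>\frac14$, and there $|H|<\frac14$. Since $U_\nu$ is constant for $v\ge20L$, the first two derivatives of $F_\nu$ are bounded by a polynomial in $bL$. Any action with $y=0$ and $\kappa(v)=0$ serves as a common home.

*Regularity.* Let $|F_\nu|\le3$. Then $Y=y/\Gamma$, $-4\le\kappa(v)\le3$ and $v>\frac1{32}$.

If $U_\nu<\frac18$, then $v>19L$. By (i), we can change $U_\nu$ at rate at least $c/L$ with $Y$ fixed. Moving $y$ changes $Y$ at rate $1/\Gamma$.

If $U_\nu\ge\frac18$, use the velocity from (ii). It gives $\dot U_\nu\ge c/L$, because the term containing $\dot\Phi$ is at most $C\sqrt L$ and occurs only where $\kappa'\le-CL$. Also $|\dot Y|\le C\sqrt L/\Gamma$. So $Y\dot Y+U_\nu\dot U_\nu\ge c/L$, and $|F_\nu|$ grows at rate at least $c/L$. Turning $\theta$ moves $F_\nu$ tangentially at rate at least $\frac18$.

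In both cases, two unit velocities have images spanning an area of at least $cL^{-3}$. Together with the bound on $\|DF_\nu\|$, this bounds the smallest singular value below by $(bL)^{-C}$. After translation and scaling, all $F_\nu$ are $(bL)^C$-regular.

*Cost.* Let $g$ be continuous and $\frac14$-accurate for $F_0$, and let the goal run around the unit circle. As $\theta$ is real-valued, the curve $Y+iU_0=e^{-i\theta}F_0(g(x))$ has winding number 1. Its modulus is at least $\frac34$. So on some arc $U_0>\frac12$ while $Y$ runs through $[-\frac12,\frac12]$.

On this arc $y$ varies by $\Gamma>2\pi+4$. By Proposition 5, $\Phi$ varies by more than $2\pi b^L$. For every $\nu\ge1$ the arc therefore contains an action with $|F_\nu-F_0|=1$, and $g$ is not $\frac14$-accurate for $F_\nu$.

A learner that succeeds on both $F_0$ and $F_\nu$ must hence, when run on $F_0$, try an action in $\{F_\nu\ne F_0\}$ with probability at least $\frac13$. These $P$ sets are disjoint, so $N\ge P/3\ge b^{L/2}/3$. For $K\ge m^C$ we can choose $b\ge K^c$. □

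## 5 Discussion

The expectation behind goal-directed exploration holds for non-linear redundant systems if the agent may keep $d$ actions per goal. Local regression and goal-directed corrections then suffice, and additional degrees of freedom cost only linearly. It fails if the agent must produce one continuous inverse function. That task has polynomial cost for $d=1$ and exponential cost for every $d\ge2$. The exponent grows with the redundancy $m-n$, and the linear theory cannot show this effect because there one matrix serves all goals. Theorem 2 also rules out two natural explanations, since its systems are well conditioned over the goals and have a simple inverse that the learner cannot find.

The lower bounds concern accuracy at every goal. A small *mean* error is easier to obtain, since a steep function can switch between the strips of Theorem 1 and fail only on thin seams. They are also worst-case statements, and do not contradict the success of goal babbling on particular arms. They show that a general guarantee for continuous inverse functions needs assumptions beyond smoothness, conditioning and existence. Theorem 1 assumes exact observations, and its learner is not the online rule of [3].

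The number of branches needed for polynomial cost is exactly $d$ whenever $d<n$ or $d\le2$. For $d=n\ge3$ we have shown that it is $n-1$ or $n$, and we leave open which.
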